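\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\aux}{auxiliary}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\xsec}{x_{\mathrm{2nd}}}

\begin{document}
\begin{center}
{\bfseries\sffamily\huge A Short Proof for Efficient\\[4pt] Sparseness-Enforcing Projections}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
\textbf{Abstract.}
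We give a short proof that the algorithm of Thom and Palm projects onto the intersection of a simplex and a hypersphere in linear time and constant space.
The proof rests on two identities.
The first certifies that a shrunken and rescaled copy of the input is its unique projection.
The second writes the auxiliary function so that its argument occurs only once, which displays both its monotonicity and its zero.
No optimality conditions, derivatives or discriminants are needed.
As in the original theorem, linear time refers to fixed machine precision, and we show that this convention is necessary for the algorithm.
We also cover two kinds of degenerate input on which the original pseudocode fails.
\end{abstract}

\section{Introduction}
Hoyer~\cite{Hoyer2004} measures the sparseness of a vector through the ratio of its $L_1$ norm to its $L_2$ norm.
Learning algorithms that prescribe this ratio repeatedly need the point nearest to a given $x\in\R_{\geq0}^n$ in the non-convex set
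\[
  D := \left\{s\in\R_{\geq 0}^n \;\middle|\; \norm{s}_1=\lambda_1,\ \norm{s}_2=\lambda_2\right\},
  \qquad\text{where } 0<\lambda_2<\lambda_1<\sqrt n\,\lambda_2 .
\]
Early methods found it by alternating projections~\cite{Hoyer2004} or by sorting~\cite{Potluru2013}.
Thom and Palm~\cite{Thom2013}, building on the simplex projection of Liu and Ye~\cite{Liu2009}, replaced sorting with a search for the zero of a scalar auxiliary function.
Their main theorem says that the resulting algorithm finds the projection, whenever it is unique, in linear time and constant additional space.

Their proof starts from the Lagrange conditions at a minimizer, solves a quadratic equation for a multiplier, excludes one root by order preservation, and differentiates the auxiliary function to show that it is monotone.
The journal version~\cite{Thom2015} derives the form of the projection from a loop invariant of alternating projections.
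The closest later analyses use Lagrangian duality.
Liu, Wang and Song~\cite{Liu2020} treat all inputs, including degenerate ones, by a case study of the convex and concave parts of a piecewise quadratic function.
Ohib et al.~\cite{Ohib2022} dualize only the sparseness constraint of a related problem with inequality constraints, prove monotonicity by differentiation, and approximate the zero numerically.

In this work, we prove the theorem from the two identities \eqref{eq:certificate} and~\eqref{eq:psi}.
Both have precedents.
The first spells out, for the set $D$, the principle that a feasible minimizer of a Lagrangian is optimal~\cite{Everett1963}.
This principle is also used in~\cite{Liu2020}, and normalized shrinkage is known to solve the convex analogue of the problem~\cite{Witten2009}.
The second uses the mean and variance of the largest entries, as do related thresholding methods~\cite{Staib2019,Peters2019}.
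The simplification comes from writing the auxiliary function itself in these terms: one formula then replaces the differentiation, the discriminant and the choice between roots.
The proof of the main theorem uses no result from the works cited.

\section{Notation and Prerequisites}
Fix $x\in\R_{\geq0}^n$ and put $\kappa:=\lambda_1^2/\lambda_2^2$, so that $1<\kappa<n$.
We write $e$ for the all-ones vector and $e_i$ for the canonical basis vectors.
Let $x_{\max}$ be the largest entry of $x$, let $m$ be the number of times it occurs, and let $\xsec$ be the largest entry below $x_{\max}$.
With the maximum taken entry-wise, define
\[
  q(\alpha):=\max(x-\alpha e,\ 0)
  \quad\text{and}\quad
  \Psi(\alpha):=\frac{\norm{q(\alpha)}_1}{\norm{q(\alpha)}_2}-\sqrt\kappa
  \qquad\text{for }\alpha<x_{\max}.
\]
The continuous function $\Psi$ is the \emph{auxiliary function} of~\cite{Thom2013}, extended to negative arguments.

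A \emph{projection} of $x$ is a point of $D$ at minimal Euclidean distance from $x$, written $\proj_D(x)$ when it is unique.
Since $\norm{s}_2$ is constant on $D$, the projections are the maximizers of $x^Ts$ over $s\in D$.
The uniqueness hypothesis enters only through the following observation.

\begin{proposition}\label{prop:ties}
If the projection of $x$ is unique, then $m\leq\kappa$.
In particular $m<n$, so $\xsec$ exists.
\end{proposition}
\begin{proof}
Suppose $m>\kappa$, so that $m\geq2$.
Let $c$ equal $\lambda_1/m$ in the coordinates where $x$ is maximal and zero elsewhere, and let $i$ be one of these coordinates.
Along the segment from $c$ to $\lambda_1e_i$, the $L_2$ norm runs from $\lambda_1/\sqrt m<\lambda_2$ to $\lambda_1>\lambda_2$, so the segment contains a point $s\neq c$ of $D$.
This point is a projection, because $x^Ts=\lambda_1x_{\max}$ cannot be exceeded on $D$.
Its only largest entry is $s_i$, so different choices of $i$ give different projections.
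\end{proof}

\section{Implicit Representation of the Projection}
We only need to know that a zero of $\Psi$ yields the projection.
This can be checked directly.

\begin{lemma}\label{lem:representation}
If $\Psi(\alpha)=0$, then $p:=\lambda_2\,q(\alpha)/\norm{q(\alpha)}_2$ is the unique projection of $x$.
\end{lemma}
\begin{proof}
We have $p\in D$ because $\Psi(\alpha)=0$.
Splitting $x-\alpha e$ into its positive and negative parts gives $x=\alpha e+\beta p-r$ with $\beta>0$, $r\in\R_{\geq0}^n$ and $r^Tp=0$.
Every $s\in D$ satisfies $e^T(p-s)=0$ and $2p^T(p-s)=\norm{p-s}_2^2$, since $s$ and $p$ have the same norms.
Therefore
\begin{equation}\label{eq:certificate}
  \norm{x-s}_2^2-\norm{x-p}_2^2 \;=\; 2x^T(p-s) \;=\; \beta\norm{p-s}_2^2+2r^Ts,
\end{equation}
which is positive unless $s=p$.
\end{proof}

\section{The Zero of the Auxiliary Function}
In this section we assume $m\leq\kappa$.

\begin{definition}
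The entries of $x$ cut $(-\infty,\xsec]$ into finitely many closed intervals, called \emph{pieces}.
The \emph{statistics} of the piece with right endpoint $b$ are the number, mean and variance of the entries that are at least $b$:
\[
  d:=\left|\{i\mid x_i\geq b\}\right|,\qquad
  \mu:=\frac1d\sum_{i:\,x_i\geq b}x_i,\qquad
  v:=\frac1d\sum_{i:\,x_i\geq b}x_i^2-\mu^2 .
\]
These entries include both $b$ and $x_{\max}>b$, so $v>0$ and $\mu>b$.
\end{definition}

\begin{lemma}\label{lem:zero}
The auxiliary function has the following properties.
\begin{enumerate}
\item\label{it:monotone} $\Psi$ is strictly decreasing on $(-\infty,\xsec]$ and has exactly one zero $\alpha^*$ there.
Moreover, $\alpha^*=\xsec$ if and only if $m=\kappa$.
\item\label{it:closed} If $\alpha^*$ lies in a piece with statistics $d,\mu,v$, then $\alpha^*=\mu-\sqrt{\kappa v/(d-\kappa)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
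For $\alpha$ in a piece, $q(\alpha)$ consists of $d$ non-negative numbers with mean $\mu-\alpha>0$ and variance $v$, padded with zeros.
Thus $\norm{q(\alpha)}_1=d(\mu-\alpha)$ and $\norm{q(\alpha)}_2^2=d\big((\mu-\alpha)^2+v\big)$, so
\begin{equation}\label{eq:psi}
  \Psi(\alpha)=\sqrt{\frac{d}{1+v/(\mu-\alpha)^2}}-\sqrt\kappa .
\end{equation}

\ref{it:monotone}
By~\eqref{eq:psi}, $\Psi$ decreases strictly on each closed piece, and hence on their union.
The leftmost piece has $d=n$, so $\Psi(\alpha)\to\sqrt n-\sqrt\kappa>0$ as $\alpha\to-\infty$.
The vector $q(\xsec)$ has $m$ nonzero entries, all equal, so $\Psi(\xsec)=\sqrt m-\sqrt\kappa\leq0$.
The claim follows by continuity.

\ref{it:closed}
Setting~\eqref{eq:psi} to zero gives $d-\kappa=\kappa v/(\mu-\alpha^*)^2>0$, and $\mu-\alpha^*$ is positive.
\end{proof}

\section{The Linear Time and Constant Space Algorithm}
Algorithm~\ref{alg:proj} restates Algorithm~2 of~\cite{Thom2013} in our notation.
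For a \emph{trial point} $\alpha\in(0,\xsec)$, the call $\aux(\alpha)$ makes one pass over $x$.
It records the neighbors $a\leq\alpha<b$ of $\alpha$ in the set $\{0,x_1,\dots,x_n\}$, and the number, sum and sum of squares of the entries above $\alpha$.
These give the statistics of the piece containing $[a,b]$, so \eqref{eq:psi} yields $\Psi(a)$, $\Psi(\alpha)$ and $\Psi(b)$ in constant time.

A \emph{solver} may use these numbers to propose the next trial point, in constant time and space.
Bisection makes no proposals.
The other three solvers of~\cite{Thom2013} propose Newton or Halley steps, whose formulas play no role in the proof.

The three lines marked $\dagger$ differ from the original pseudocode, in boundary cases only.
The original omits Line~\ref{l:tie}, leaves the zero entries of $x$ out of the statistics in Line~\ref{l:dense}, and also accepts a proposal equal to $\lo$ or $\up$ in Line~\ref{l:next}.

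\begin{algorithm}[t]
\caption{The projection algorithm of Thom and Palm, with boundary cases amended.}
\label{alg:proj}
\DontPrintSemicolon
\KwIn{$x\in\R_{\geq0}^n$ with a unique projection, the norms $\lambda_1,\lambda_2$, and a solver.}
\KwOut{$\proj_D(x)$, stored in place of $x$.}
\BlankLine
Compute $m$, $\xsec$ and $\Psi(0)$\;
\textbf{if} $m=\kappa$ \textbf{then} set $\alpha:=\xsec$ and go to Line~\ref{l:out}\quad$\dagger$\nllabel{l:tie}\;
\textbf{if} $\Psi(0)\leq0$ \textbf{then} compute $d,\mu,v$ from all $n$ entries and go to Line~\ref{l:exact}\quad$\dagger$\nllabel{l:dense}\;
$\lo:=0$;\enspace $\up:=\xsec$;\enspace $\alpha:=(\lo+\up)/2$;\enspace $(a,b,d,\mu,v):=\aux(\alpha)$\;
\While{\textup{\textbf{not}} $\Psi(a)\geq0>\Psi(b)$}{
  \textbf{if} $\Psi(\alpha)>0$ \textbf{then} $\lo:=\alpha$ \textbf{else} $\up:=\alpha$\;
  \textbf{if} the solver proposes $\xi\in(\lo,\up)$ \textbf{then} $\alpha:=\xi$ \textbf{else} $\alpha:=(\lo+\up)/2$\quad$\dagger$\nllabel{l:next}\;
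  $(a,b,d,\mu,v):=\aux(\alpha)$\;
}
$\alpha:=\mu-\sqrt{\kappa v/(d-\kappa)}$\nllabel{l:exact}\;
$x:=\max(x-\alpha e,\ 0)$;\enspace $x:=\lambda_2\,x/\norm{x}_2$\nllabel{l:out}\;
\end{algorithm}

Arithmetic operations, comparisons and square roots have unit cost, and their rounding errors are disregarded.
As in \cite[Section~7]{Thom2013} and \cite[Section~2.3]{Thom2015}, machine precision is fixed.
Formally, the entries of $x$ and the proposals of the solver belong to a finite set $F$ of machine numbers that does not depend on $n$.
Let $\delta$ be the smallest distance between distinct elements of $\{0,x_1,\dots,x_n\}$.

\begin{theorem}\label{thm:main}
Let $x\in\R_{\geq0}^n$ have a unique projection onto $D$.
With any solver, Algorithm~\ref{alg:proj} computes $\proj_D(x)$ in $O(n)$ operations and constant additional space.
With Bisection it is also correct for arbitrary real entries, and makes at most $\log_2(x_{\max}/\delta)+O(1)$ passes over $x$.
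\end{theorem}
\begin{proof}
By Proposition~\ref{prop:ties}, Lemma~\ref{lem:zero} applies.
By Lemma~\ref{lem:representation}, the output is correct if Line~\ref{l:out} is reached with $\alpha=\alpha^*$.
This happens if $m=\kappa$.
It also happens if $\Psi(0)\leq0$, because then $\alpha^*\leq0$ lies in the leftmost piece, whose statistics are those of all $n$ entries.

Otherwise $0<\alpha^*<\xsec$.
Let $a^*\leq\alpha^*<b^*$ be the neighbors of $\alpha^*$ in $\{0,x_1,\dots,x_n\}$.
By monotonicity, the stopping test says $a\leq\alpha^*<b$, which is equivalent to $\alpha\in[a^*,b^*)$.
When it succeeds, Line~\ref{l:exact} therefore yields $\alpha^*$ by Lemma~\ref{lem:zero}\ref{it:closed}.
When it fails, either $\alpha<a^*$ and $\alpha$ becomes $\lo$, or $\alpha\geq b^*$ and $\alpha$ becomes $\up$.
So the nested intervals $[\lo,\up]$ all contain $[a^*,b^*]$ and have length at least $\delta$.

Each failed midpoint halves the interval, so at most $\log_2(x_{\max}/\delta)$ midpoints fail.
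Each failed proposal becomes an endpoint and is never tried again, so at most $|F|$ proposals fail.
At fixed precision both counts are bounded independently of $n$, and the first count does not use $F$.
Every trial point costs one pass, and the lines outside the search cost a constant number of passes.
Each pass takes $O(n)$ operations and a constant number of scalar variables.
\end{proof}

The bound $|F|$ is very crude.
If a midpoint is forced in every second iteration, the count of midpoints alone gives $2\log_2(x_{\max}/\delta)+O(1)$ passes for every solver.

\section{Boundary Cases and Precision}
The remarks in this section explain the form of Theorem~\ref{thm:main} and are not needed for its proof.

\begin{remark}
Lines~\ref{l:tie} and~\ref{l:dense} are necessary corrections.
For $x=(2,2,1)^T$, $\lambda_1=\sqrt2$ and $\lambda_2=1$, Lemma~\ref{lem:representation} with $\alpha=1$ shows that the projection is unique.
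However, $\Psi(0)>0$ and every trial point in $(0,1)$ has $\Psi(b)=\Psi(1)=0$, so the original Bisection loop never stops.

For $x=(1,0)^T$, $\lambda_1=7$ and $\lambda_2=5$, we have $\alpha^*=-3$ and the projection is $(4,3)^T$.
Leaving out the zero entry gives $d=1$ and $\alpha=1$, after which the zero vector would have to be normalized.
Similar inputs are used in~\cite{Liu2020} to show that $\Psi$ can have many zeros or none in $(0,x_{\max})$.
\end{remark}

\begin{remark}
Without fixed precision, the running time with Bisection is not bounded by any function of $n$, for either version of the algorithm.
For $0<\varepsilon<1$ take
\[
  x=(5,\ 3,\ 1+\varepsilon,\ 1)^T,\qquad \lambda_1=6+\varepsilon,\qquad \lambda_2=\sqrt{20+\varepsilon^2}.
\]
Then $\alpha^*=1$, and the loop stops only at a trial point in $[1,1+\varepsilon)$.
The $k$th midpoint is an integer multiple of $3/2^k$, so its distance from $1$ is at least $2^{-k}$.
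Hence more than $\log_2(1/\varepsilon)$ trial points are needed, although $n=4$.
\end{remark}

\begin{remark}
If the result is written to a second array, a different search takes linear time for arbitrary real entries, with constant space besides input and output.
It uses the pivoting technique known from simplex projections~\cite{Duchi2008}; a footnote in~\cite{Potluru2013} also notes that full sorting can be avoided.
We need the fact that a median of $k$ numbers in a rearrangeable array can be found in $O(k)$ worst-case time with constant additional space~\cite{Lai1988}.

Only the case $0<\alpha^*<\xsec$ requires a search.
Starting from $\lo=0$ and $\up=\xsec$, maintain $\lo\leq\alpha^*<\up$.
Keep the list $L$ of entries in $(\lo,\up)$ in the output array, and keep the number, sum and sum of squares of the entries that are at least $\up$.
From these, evaluate $\Psi$ at a median entry $\alpha$ of $L$.
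Set $\lo:=\alpha$ if $\Psi(\alpha)\geq0$ and $\up:=\alpha$ otherwise, and update $L$ and the three totals.
Such a round costs $O(|L|)$ and removes at least half of $L$, so all rounds together cost $O(n)$.
Once $L$ is empty, $\alpha^*$ lies in the piece with right endpoint $\up$, and Lemmas~\ref{lem:zero}\ref{it:closed} and~\ref{lem:representation} give the projection.
\end{remark}

\section{Conclusion}
We have derived the theorem of Thom and Palm from two elementary identities.
Identity~\eqref{eq:certificate} turns a zero of the auxiliary function into the projection.
Identity~\eqref{eq:psi} shows that this zero exists, that it can be bracketed, and how to compute it exactly.
With the boundary cases amended, the argument covers every input with a unique projection and all four solvers at once.

\end{document}
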